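# THE EXACT LIMIT OF GAUSSIAN TRANSFER LEARNING WITH KNOWN CLASS GEOMETRY AND ARBITRARILY MANY CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the smallest asymptotic error that any algorithm can reach on two target classes of an isotropic Gaussian mixture, when the Gram matrix of the class means is known. The number, sizes and geometry of the source classes are arbitrary. We assume bounded target means, and either target samples at least proportional to the dimension or sampled means spanning at most a fixed fraction of the space. The limit is explicit and is attained by a matched filter whose labels are a nonlinear spectral function of the data. Deterministic labels are optimal when the classes are few compared with the dimension, but not in general. In particular, beyond a sharp threshold, sources orthogonal to the targets yield better-than-chance classification from an arbitrarily small number of target samples per dimension. Under a Gaussian prior on the means, we also obtain the exact value of a source database recorded in an unknown coordinate system.

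***Index Terms***— Random matrix theory; transfer learning; minimax risk; extensive-rank inference.

## 1. INTRODUCTION

The source databases used in transfer learning often contain about as many classes as their features have dimensions. Exact performance analyses, in contrast, usually keep the number $k$ of classes fixed as the dimension $p$ grows. In that regime, Couillet [1] showed that the labels of a least squares support vector machine should be treated as design variables. His optimal labels depend only on the class sizes and on the Gram matrix $\mathcal M$ of the means, and the optimally regularized machine is a matched filter.

Label optimization was extended to multi-task learning in [2, 3], and related source weights for discriminant analysis are optimized in [5, 6]. Nguyen and Couillet [4] found, by a cavity argument, that the method of [3] is optimal among all algorithms for a fixed number of tasks with known Gram matrix. Their argument relies on the signal having low rank.

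When $k$ is comparable to $p$, the problem has extensive rank. The closest exact results concern the denoising of rotationally invariant matrices [7, 8, 9]. In our notation, they address the average squared error when the matrix $K$ of (1) is a multiple of a projector. For a general geometry, one faces a Bayesian version of the Procrustes problem [10], whose normalizing constant is the orthogonal analogue of the Brézin–Gross–Witten integral [11, 12].

We solve this problem for general geometries. Under Assumption 1, we (i) compute the minimax classification error given $\mathcal M$, (ii) construct labels that attain it, and (iii) identify when the deterministic labels of [1] fall short, including a sharp threshold for transfer from orthogonal sources. Finally, (iv) we treat a Gaussian-prior model in which the geometry is not given and must be learned from a finite, unaligned source database.

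## 2. MODEL AND PRELIMINARIES

We observe independent vectors $x_{ai}\sim\mathcal N(\mu_a,I_p)$, for $1\le a\le k$ and $1\le i\le n_a$, gathered in $X\in\mathbb R^{p\times n}$. Classes 1 and 2 are the targets. A test point $x$ is drawn from either of them with probability $1/2$.

Let $M=[\mu_1,\dots,\mu_k]$. As in [4], and in the benchmark called "optimal" in [1], the learner knows $\mathcal M=M^\top M$. Our object of study is
$$\mathcal R_p^\star=\inf_{\text{classifiers}}\ \sup_{M:\,M^\top M=\mathcal M}\ \mathrm P(x\text{ is misclassified}).$$
This quantity also bounds from below the worst-case error of learners that do not know $\mathcal M$.

Fix $B=[b_1,\dots,b_k]\in\mathbb R^{p\times k}$ with $B^\top B=\mathcal M$. Then $M=UB$ for an unknown $U\in O(p)$. Define
$$K=\frac1p\sum_a n_ab_ab_a^\top,\qquad A=\frac1p\sum_{a,i}x_{ai}b_a^\top,\qquad d=b_1-b_2. \tag{1}$$
All three are available to the learner. We write $\mathcal Q$ for the standard Gaussian tail function.

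We first recall what deterministic labels achieve, following [1] but dropping the centering, which only restricts the labels. For $y\in\mathbb R^n\setminus\{0\}$, the matched filter thresholds $\beta^\top x$, where $\beta=Xy/p$. Let $\bar\beta=\frac1p\sum_{a,i} y_{ai}b_a$ and scale $y$ so that $\|\bar\beta\|^2+\|y\|^2/p=1$. For bounded $b_1,b_2$, we have $\|\beta\|\to1$ and $\beta^\top\mu_a-\bar\beta^\top b_a\to0$ in probability for $a=1,2$. By Cauchy–Schwarz,
$$(\bar\beta^\top d)^2\le\zeta_p^{\rm lin}\equiv d^\top K(I_p+K)^{-1}d, \tag{2}$$
with equality for $y_{ai}\propto b_a^\top(I_p+K)^{-1}d$. Hence the best error of a matched filter with deterministic labels is $\mathcal Q\big(\frac12\sqrt{\zeta^{\rm lin}_p}\big)+o(1)$, whatever $k$ may be.

## 3. MAIN RESULTS

### 3.1. Technical results

**Assumption 1 (Growth rate).** *As $p\to\infty$, the empirical spectral measure $H_p$ of $K$ converges weakly to a probability measure $H$ on $[0,\infty]$. There are constants $C,c>0$ such that $\|b_1\|,\|b_2\|\le C$ and one of the following holds for all $p$:*

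*(A) $n_1,n_2\ge cp$;*

*(B) $\operatorname{rank}K\le(1-c)p$.*

Since $[0,\infty]$ is compact, $H_p$ always converges along subsequences. Case (A) contains the regime of [1] and puts no restriction on the sources. Case (B) holds whenever $k\le(1-c)p$, and allows target classes with few or no samples.

Functions on $[0,\infty]$ are extended to the endpoints by continuity. For $z>0$, let $\xi(z)$ be the unique positive solution of
$$\frac{z}{\xi^2}+\int\frac{H(d\kappa)}{\kappa+\xi}=1. \tag{3}$$
The function $\xi$ is continuous and strictly increasing, with $\xi(z)\ge\sqrt z$. For $t>0$, let $s_t\ge0$ and $w_t>0$ solve
$$s_t=1-\int\frac{\kappa^2H(d\kappa)}{D_t(\kappa)},\qquad \frac t{w_t}=1-\int\frac{\kappa H(d\kappa)}{D_t(\kappa)},\qquad D_t(\kappa)\equiv\kappa^2+s_t\kappa+w_t. \tag{4}$$
Lemma 1 shows that this solution exists and is unique. It also shows that the spectral measure of $A^\top A$ converges to the law $\rho$ on $[0,\infty]$ determined by
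$$g(t)\equiv\int\frac{\rho(dz)}{z+t}=\frac{s_t}{w_t}.$$

**Theorem 1 (Minimax error).** *Under Assumption 1,*
$$\mathcal R^\star_p-\mathcal Q\Big(\tfrac12\sqrt{\zeta_p}\Big)\to0,\qquad \zeta_p=d^\top q(K)\,d,$$
*where*
$$q(\kappa)=1-\int\frac{\rho(dz)}{\kappa+\xi(z)}=1-\frac1{2\pi}\int_0^\infty\frac{s_t\sqrt{(4w_t-s_t^2)_+}}{w_t\,D_t(\kappa)}\,dt. \tag{5}$$
*The same holds for the Bayes error when $U$ is uniform on $O(p)$.*

Along an eigenvector of $K$ with eigenvalue $\kappa$, the best algorithm thus recovers a fraction $q(\kappa)$ of the signal energy. Deterministic labels recover $1-1/(\kappa+1)$. The full answer replaces the constant 1 in this denominator by the random variable $\xi(z)$, $z\sim\rho$, whose law depends on all the classes.

### 3.2. Optimization of the labels

Let $\xi_p$ be defined by (3) with $H_p$ in place of $H$, and set
$$\hat U=A\,\xi_p(A^\top A)^{-1},\qquad\hat\mu_a=\hat Ub_a .$$
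The inverse exists almost surely: $A$ is almost surely invertible if $K$ is, and $\xi_p(0)>0$ otherwise.

**Theorem 2 (Optimal labels).** *Let Assumption 1 hold. Give every sample of class $a$ the label*
$$\tilde y_a=b_a^\top\,\xi_p(A^\top A)^{-1}d, \tag{6}$$
*so that $\beta=Xy/p=\hat\mu_1-\hat\mu_2$. Assign $x$ to class 1 if $\beta^\top\big(x-\frac12(\hat\mu_1+\hat\mu_2)\big)>0$, and to class 2 otherwise. The error of this rule is the same for all $U$ and equals $\mathcal R_p^\star+o(1)$. Moreover, $\|\beta\|^2-\zeta_p\to0$ in probability.*

A single hyperplane with one label per class therefore remains optimal. The only change is that $I_p+K$ is replaced by $\xi_p(A^\top A)$, at the cost of two eigendecompositions and $p$ scalar equations. The error can be estimated from $\|\beta\|$ without validation data.

**Corollary 1 (When deterministic labels suffice).** *If $H=\delta_0$, in particular if $k=o(p)$, then $q(\kappa)=\kappa/(1+\kappa)$. For every other $H$,*
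$$q(\kappa)>\frac{\kappa}{1+\kappa}\qquad\text{for all }0<\kappa<\infty.$$
*Thus, under Assumption 1, the best matched filter with deterministic labels is asymptotically minimax in the first case. In the second, it is strictly suboptimal whenever $d$ keeps a nonvanishing component on the eigenvalues of $K$ in a fixed compact subset of $(0,\infty)$.*

The labels attaining (2) vanish on sources orthogonal to both target means, when all sources are so. Such sources still indicate where the targets cannot lie, and this information can be decisive.

**Corollary 2 (Threshold for orthogonal sources).** *Suppose that all source means are orthogonal to $\mu_1$ and $\mu_2$, and that $H_p\to H$. Let the Gram matrix of $(\mu_1,\mu_2)$ be fixed, with $\|\mu_1-\mu_2\|=\Delta>0$, and let $n_1=n_2=\lceil\varepsilon p\rceil$. Then*
$$\lim_{\varepsilon\downarrow0}\lim_{p\to\infty}\mathcal R_p^\star=\mathcal Q\left(\frac\Delta2\sqrt{\Big(1-\int\frac{H(d\kappa)}\kappa\Big)_+}\right).$$
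*This is below $1/2$ if and only if $\int\kappa^{-1}H(d\kappa)<1$. For matched filters with deterministic labels, the corresponding limit is always $1/2$.*

### 3.3. Application to an unaligned source

We now remove the knowledge of $\mathcal M$. The same $k$ classes are observed in two domains whose coordinates differ by an unknown rotation, as an idealization of two different encoders.

Let $\mu_a^S,\mu_a'$ be independent $\mathcal N(0,\tau I_p/p)$ vectors, and let $U$ be independent of them and uniform on $O(p)$. The source means are the $\mu_a^S$, and the target-domain means are
$$\mu_a=U\big(r\mu_a^S+\sqrt{1-r^2}\,\mu_a'\big).$$
The scalars $\tau>0$ and $r\in(0,1]$ are known. Each class has $n_S$ source samples and $n_T$ target-domain samples, all with identity noise covariance. The task is to separate classes 1 and 2 in the target domain.

**Theorem 3 (Value of an unaligned source).** *Let $n_S/p\to c_S$ and $n_T/p\to c_T$, both in $(0,\infty)$, and let $k/p\to\alpha\in[0,\infty]$. Set*
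$$v=\tau-\frac{r^2c_S\tau^2}{1+c_S\tau},\qquad\kappa_0=\frac{c_T(\tau-v)}{1+c_Tv}.$$
*The Bayes error converges to $\mathcal Q(\frac12\sqrt\zeta)$, where*
$$\frac\zeta2=\tau-\frac v{1+c_Tv}-\frac{(\tau-v)(1-\bar q)}{(1+c_Tv)^2}. \tag{7}$$
*Here $\bar q=\kappa_0/(1+\kappa_0)$ if $\alpha=0$, and $\bar q=1$ if $\alpha=\infty$. Otherwise,*
$$\bar q=\frac1{\alpha\kappa_0}\int\kappa\,q(\kappa)H(d\kappa)\in\Big(\frac{\kappa_0}{1+\kappa_0},\,1\Big),$$
*where $H$ is the Marčenko–Pastur limit of the spectrum of $\kappa_0WW^\top$, for $W\in\mathbb R^{p\times k}$ with independent $\mathcal N(0,1/p)$ entries.*

For $\alpha=0$, the right side of (7) equals $c_T\tau^2/(1+c_T\tau)$, its value without any source. For $\alpha=\infty$, it takes its value for known $U$. An unaligned source therefore helps exactly when $\alpha>0$, and is as good as an aligned one exactly when $\alpha=\infty$.

## 4. EXAMPLES

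*Well-learned sources.* If $H=(1-\alpha)\delta_0+\alpha\delta_\infty$ with $\alpha<1$, then $q(\kappa)=\kappa/(\kappa+1-\alpha)$. The sources simply remove $\alpha p$ dimensions from the problem.

*Orthonormal classes.* Take $k=p$ orthonormal means with $p$ samples each, so that $K=I_p$. Then (4) gives $w=s^2/(1-s)$ and $t=s^3/(1-s)$ for $s\in(0,1)$. The substitution $s=2\cos\theta-1$ yields
$$q(1)=1-\frac1{2\pi}\int_0^1s^2(3-2s)\sqrt{\frac{3+s}{1-s}}\,ds=\frac{9\sqrt3}{4\pi}-\frac23\approx0.574 .$$
Deterministic labels give $1/2$, and need about 35% more data to match this value.

*Random orthogonal sources.* In Corollary 2, take $\alpha p$ source means, $\alpha>1$, drawn independently and uniformly from the unit sphere orthogonal to the targets, with $c_Sp$ samples each. Then $\int\kappa^{-1}H(d\kappa)=1/(c_S(\alpha-1))$, so the threshold is $c_S(\alpha-1)=1$.

## 5. PROOFS

Throughout, $U$ is uniform on $O(p)$. Its posterior density is proportional to $\exp(p\operatorname{tr}U^\top A)$. We write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for posterior means and covariances. The matrix $A_0=U^\top A$ has the law of $K+GK^{1/2}$, where $G$ has independent $\mathcal N(0,1/p)$ entries.

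We first compute the resolvent of $A^\top A$. We then show that the posterior mean obeys an approximate quadratic equation. Together, these two facts identify the posterior mean with $\hat U$.

### 5.1. Resolvent asymptotics

For $t>0$, let $Q=(A^\top A+tI_p)^{-1}$ and $P=A_0Q$. For bounded $K$, estimates of the following type are classical [13]. We give a proof that needs no bound on $K$.

**Lemma 1.** *Let $H_p\to H$. System (4) has a unique solution. It satisfies*
$$ts_t=w_t^2\int\frac{H(d\kappa)}{D_t(\kappa)}, \tag{8}$$
*and $w_t\to0$ as $t\to0$. For bounded deterministic vectors $b$, the following hold in $L^2$:*
$$\tfrac1p\operatorname{tr}Q\to\frac{s_t}{w_t},\qquad\tfrac1p\operatorname{tr}P\to1-\frac t{w_t},\qquad t\,b^\top Qb-w_t\,b^\top D_t(K)^{-1}b\to0 .$$

*Proof.* Given the second equation of (4), the first is equivalent to (8). If $H=\delta_\infty$, the solution is $(0,t)$.

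Otherwise, fix $w>0$. The right side of the first equation is concave and nondecreasing in $s$, positive at $s=0$, at most 1, and nondecreasing in $w$. It therefore has a unique fixed point $s(w)\le1$, which is nondecreasing in $w$. With this choice, $w(1-\int\kappa D^{-1}dH)$ is strictly increasing once positive, which proves uniqueness. Moreover, (8) gives $\int w_t^2(\kappa^2+\kappa+w_t)^{-1}dH\le t$, so $w_t\to0$ with $t$.

For the limits, we may take $K=\operatorname{diag}(\kappa_j)$. Constants below depend only on $t$. From $Kb=A_0b-GK^{1/2}b$ and $\|K^{1/2}b\|^2\le\|b\|\|Kb\|$, we get $\|Kb\|\le2\|A_0b\|+\|G\|^2\|b\|$. Hence
$$\|KQ^{1/2}\|\le2+\|G\|^2/\sqrt t. \tag{9}$$
With $\tilde Q=(A_0A_0^\top+tI_p)^{-1}$ and $dA_0=dG\,K^{1/2}$,
$$dQ=-Q\,dA_0^\top P-P^\top dA_0\,Q,\qquad dP=t\tilde Q\,dA_0\,Q-P\,dA_0^\top P .$$
All moments of $\|G\|$ are bounded in $p$. By (9) and the Gaussian Poincaré inequality, $\operatorname{tr}TQ$, $\operatorname{tr}TKQ$ and $\operatorname{tr}TP$ thus have variance $O(\|T\|_F^2/p)$ for every deterministic $T$.

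Put $g_A=\frac1p\operatorname{tr}Q$ and $\theta=\frac1p\operatorname{tr}KQ$. Gaussian integration by parts in $P=A_0Q$ and $I_p-tQ=A_0^\top P$ gives
$$\begin{aligned}
\mathrm E[(1+\theta)P_{jj}]&=\kappa_j\mathrm EQ_{jj}-\tfrac1p\mathrm E(PKQ)_{jj},\\
1-t\,\mathrm EQ_{jj}&=\kappa_j\mathrm EP_{jj}+t\kappa_j\mathrm E[g_AQ_{jj}]-\tfrac{\kappa_j}p\mathrm E(P^\top P)_{jj}.
\end{aligned}$$
By (9) and $P^\top P\preceq Q$, the last term of each line is $O(1/p)$, uniformly in $j$. Replacing $\theta$ and $g_A$ by their means also costs $O(1/p)$.

Set $w=t(1+\mathrm E\theta)$, $s=w\,\mathrm Eg_A$ and $D_j=\kappa_j^2+s\kappa_j+w$. Both $s$ and $w$ are bounded, and $w\ge t$. Solving the two equations gives
$$t\,\mathrm EQ_{jj}=\frac w{D_j}+O\Big(\frac1{p(1+\kappa_j)}\Big),\qquad\mathrm EP_{jj}=\frac{\kappa_j}{D_j}+O\Big(\frac1p\Big).$$
Average the first relation over $j$, with weights $1$ and then $\kappa_j$. Every limit point of $(s,w)$ then satisfies (8) and the second equation of (4). This proves existence and, by uniqueness, convergence.

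Finally, $\mathrm EQ$ is diagonal, because the law of $A_0$ is invariant under conjugation by diagonal sign matrices. The variance bounds complete the proof. ∎

The constants and the functions $z\mapsto t/(z+t)$ span a dense subspace of $C[0,\infty]$. This gives the convergence of the spectral measure of $A^\top A$ to $\rho$.

Changing one eigenvalue of $K$ to $\kappa$ does not alter $H$. Applying Lemma 1 to the corresponding eigenvector produces a probability measure $\rho_\kappa$ on $[0,\infty]$ with
$$\int\frac t{z+t}\,\rho_\kappa(dz)=\frac{w_t}{D_t(\kappa)}.$$
By density, for every $f\in C[0,\infty]$ and bounded deterministic $b$,
$$b^\top f(A^\top A)b-b^\top\bar f(K)b\to0\ \text{ in probability},\qquad\bar f(\kappa)=\int f\,d\rho_\kappa. \tag{10}$$

### 5.2. The posterior distribution

Here $A$ is an arbitrary $p\times p$ matrix. Let $z_1,\dots,z_p$ be the eigenvalues of $A^\top A$, let $z_{\min}$ be the smallest, and let $g_A(t)=\frac1p\sum_j(z_j+t)^{-1}$.

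**Lemma 2.** *There is a matrix $R\succeq0$, diagonal in an eigenbasis of $A^\top A$ with corresponding eigenvalues $u_j$, such that:*

*(a) $\langle U\rangle=AR$, and $\operatorname{Cov}(Ub)\preceq\frac1p(b^\top Rb)I_p$ for all $b$.*

*(b) $z_ju_j^2\le1$. If $\operatorname{rank}A\le(1-c)p$, then $u_j\le1/c$.*

*(c) There is a measure $\nu_A$ on $[0,\infty)$ whose transform $u_A(z)=\int(z+t)^{-1}\nu_A(dt)$ equals $u_j$ at each $z_j>0$. For all $z>0$, we have $u_A(z)\le z^{-1/2}+(pz)^{-1}$ and*
$$\left|z\,u_A(z)^2+\int\frac{t\,g_A(t)}{z+t}\,\nu_A(dt)-1\right|\le\frac{2u_A(z)}p\max\Big(1,\frac{z_{\min}}z\Big)^2. \tag{11}$$

*Proof.* We use two published identities. The first is [14, Theorem 7.4.1]:
$$F\equiv\int_{O(p)}e^{p\operatorname{tr}U^\top A}\,dU={}_0F_1\Big(\frac p2;\frac{p^2}4A^\top A\Big).$$
The second is the hard-edge limit of Kaneko's integral [15], stated in [16, Theorem 1.3]. We take there the Laguerre ensemble with $\beta=4$, $\lambda_1=0$ and $p$ characteristic polynomials. After rescaling, it says that $F=\lim_{N\to\infty}F_N$, where
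$$F_N(z_1,\dots,z_p)=C_N\int_{0<t_1<\dots<t_N}\prod_{l=1}^N\Big[e^{-\frac{p^2t_l}{2N}}\prod_{j=1}^p(t_l+z_j)\Big]\prod_{l<m}(t_m-t_l)^4\,dt \tag{12}$$
and $C_N$ is chosen so that $F_N(0)=1$. The $F_N$ are polynomials with nonnegative coefficients. They are thus locally uniformly bounded on $\mathbb C^p$, and their derivatives converge too.

*(a)* The integrand of (12) is jointly log-concave in $(t,z)$ for $z\in[0,\infty)^p$. By Prékopa's theorem, marginals of log-concave functions are log-concave (see [17]). Hence $\log F$ is a symmetric concave function of $z$. By Davis's theorem [18], $L(Z)=\log{}_0F_1(p/2;p^2Z/4)$ is then concave on positive semidefinite matrices.

Put $R=\frac2p\nabla L(A^\top A)$, whose eigenvalues are $u_j=\frac2p\partial_{z_j}\log F$. Differentiating $\log F$ in $A$ gives $\langle U\rangle=AR$. For any matrix $E$, concavity gives
$$p^2\operatorname{Var}(\operatorname{tr}U^\top E)=\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}L\big((A+\epsilon E)^\top(A+\epsilon E)\big)\le p\operatorname{tr}(RE^\top E).$$
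Taking $E=eb^\top$ for unit vectors $e$ proves (a).

*(b)* The first claim follows from $\|\langle U\rangle\|\le1$. For the second, let $\mathrm E_N$ denote expectation under the density proportional to the integrand of (12), and set
$$T_m(z)=\sum_l(z+t_l)^{-m},\qquad\nu_N=\frac2p\,\mathrm E_N\sum_l\delta_{t_l},\qquad u^{(N)}(z)=\frac2p\,\mathrm E_NT_1(z).$$
Then $u_j=\lim_Nu^{(N)}(z_j)$, so $u_j$ is nonnegative and is largest when $z_j=0$.

By invariance, take $A$ diagonal. If $z_j=0$, differentiating $\log F$ twice in $A_{jj}$ gives $u_j=p\operatorname{Var}(U_{jj})\le p\langle U_{jj}^2\rangle$. The rows $i$ of $U$ with $z_i=0$ are exchangeable under the posterior, and there are at least $cp$ of them. Thus $\langle U_{jj}^2\rangle\le1/(cp)$.

*(c)* Fix $z>0$, and integrate by parts under $\mathrm E_N$ with the vector field $(t_l/(z+t_l))_l$. All boundary terms vanish, and
$$\mathrm E_N\Big[2zT_1^2-zT_2+p\sum_l\frac{t_l\,g_A(t_l)}{z+t_l}-\frac{p^2}{2N}(N-zT_1)\Big]=0 .$$
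After multiplication by $2/p^2$, this reads
$$z\big(u^{(N)}\big)^2+\int\frac{t\,g_A(t)}{z+t}\nu_N(dt)-1=\frac{2z}{p^2}\mathrm E_NT_2-\frac{4z}{p^2}\operatorname{Var}_NT_1-\frac{pz}{2N}u^{(N)}. \tag{13}$$
Since $zT_2\le T_1$, the first term on the right is at most $u^{(N)}/p$. Hence $z(u^{(N)})^2\le1+u^{(N)}/p$, and so $u^{(N)}(z)\le z^{-1/2}+(pz)^{-1}$.

On the convex domain of (12), the Hessian of the negative log-density dominates $\operatorname{diag}((t_l+z_{\min})^{-2})$. The Brascamp–Lieb variance inequality [17] therefore gives
$$\operatorname{Var}_NT_1\le\mathrm E_N\sum_l\frac{(t_l+z_{\min})^2}{(t_l+z)^4}\le\max\Big(1,\frac{z_{\min}}z\Big)^2\,\mathrm E_NT_2 .$$

The bound on $u^{(N)}$ also gives
$$\nu_N([0,x])\le2x\,u^{(N)}(x)\le2\sqrt x+2/p. \tag{14}$$
So $\nu_N$ has a vague subsequential limit $\nu_A$, and the tails of $\int(1+t)^{-1}\nu_N(dt)$ are uniformly small. The function $tg_A(t)$ is continuous and bounded by 1. Letting $N\to\infty$ in (13), whose first two terms on the right have opposite signs, proves (11). ∎

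### 5.3. Identification of the posterior mean

Let $\varphi(x)=\int(\kappa+x)^{-1}H(d\kappa)$ and
$$\psi(z)=z/\xi(z)^2=1-\varphi(\xi(z)).$$
The function $\psi$ is continuous and nondecreasing on $[0,\infty]$, with $1-\psi(z)\le z^{-1/2}$. As $z\to0$, either $\xi(z)\to0$, or $\xi(z)$ tends to a positive root of $\varphi=1$. Consequently,
$$\psi(0)=\big(1-\varphi(0)\big)_+. \tag{15}$$
Let $\Pi_\delta$ be the spectral projector of $A^\top A$ on $[0,\delta)$.

**Lemma 3.** *Let $H_p\to H$. For every $\delta>0$, $\|(\langle U\rangle-\hat U)(I_p-\Pi_\delta)\|\to0$ in probability. Moreover, let $\nu$ have density $\sqrt{(4w_t-s_t^2)_+}/(2\pi w_t)$ on $(0,\infty)$. Then, for $z,t>0$ and $\kappa\ge0$,*
$$\frac1{\kappa+\xi(z)}=\int\frac{w_t}{D_t(\kappa)}\frac{\nu(dt)}{z+t},\qquad1-\psi(z)=\int\frac{t\,g(t)}{z+t}\,\nu(dt), \tag{16}$$
$$\int\frac{x\,\rho(dx)}{\xi(x)(x+t)}=1-\frac t{w_t}. \tag{17}$$

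*Proof. Step 1: reduction to a deterministic sequence.* By Lemma 2(a),
$$h_A(t)\equiv\frac1p\sum_j\frac{z_ju_j}{z_j+t}=\Big\langle\frac1p\operatorname{tr}U^\top AQ\Big\rangle .$$
This is a conditional expectation of $\frac1p\operatorname{tr}P$, so it converges in $L^2$ to $1-t/w_t$. The functions $g_A$ and $h_A$ are locally Lipschitz on $(0,\infty)$, uniformly in $p$. Every subsequence thus has a further one along which, almost surely, $g_A(t)\to g(t)$ and $h_A(t)\to1-t/w_t$ for all $t>0$. Fix such an outcome.

The nondecreasing functions $\psi_p(z)=z/\xi_p(z)^2$ converge to $\psi$ pointwise on $(0,\infty]$, hence uniformly on $[\delta,\infty]$. For the first claim, it is therefore enough to prove
$$\max_{j:\,z_j\ge\delta}|z_ju_j^2-\psi(z_j)|\to0 .$$
By (11) and $tg_A(t)\le1$, we have $|1-z_ju_j^2|\le3u_j\le3z_j^{-1/2}$. Eigenvalues above a level $Z$ thus contribute at most $4Z^{-1/2}$. It remains to show that $u_A\to1/\xi$, locally uniformly on $(0,\infty)$, along any subsequence on which $z_{\min}$ is bounded.

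*Step 2: a quadratic equation.* The measures $\nu_A$ satisfy (14). Along a further subsequence, they converge vaguely to a measure $\nu^\circ$ with no atom at 0. Their transforms converge locally uniformly to its transform $u$, and $u(z)\le z^{-1/2}$. Since (14) controls both ends of the integral, (11) passes to the limit:
$$zu(z)^2+\int\frac{t\,g(t)}{z+t}\,\nu^\circ(dt)=1. \tag{18}$$
In particular $\nu^\circ\ne0$. By analyticity, (18) holds on $\mathbb C\setminus(-\infty,0]$.

The bound $xu_A(x)\le\sqrt x+1/p$ shows that $xu_A(x)/(x+t)$ converges uniformly in $x>0$. Hence
$$h(t)\equiv\int\frac{x\,u(x)}{x+t}\,\rho(dx)=1-\frac t{w_t}. \tag{19}$$
The integrals defining $g$ and $h$ are holomorphic off $(-\infty,0]$. For $\operatorname{Im}z>0$, integrate the identity
$$\frac{zu(z)-xu(x)}{z-x}=\int\frac{t\,\nu^\circ(dt)}{(z+t)(x+t)}$$
against $\rho(dx)$ and insert the result in (18). With $\chi=1/u$, this gives
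$$z-z\,g(-z)\,\chi(z)+\big(h(-z)-1\big)\chi(z)^2=0 .$$
Now let $z\to-t<0$ from the upper half-plane. By (19) and $g(t)=s_t/w_t$, the function $\chi$ stays bounded, and each of its limit points solves
$$\chi^2-s_t\chi+w_t=0. \tag{20}$$

*Step 3: Stieltjes inversion.* For $\kappa\ge0$, the function $1/(\kappa+\chi)$ is holomorphic off $(-\infty,0]$ and maps the upper half-plane into the lower one. On $(0,\infty)$, it lies between 0 and $z^{-1/2}$. It is therefore of the form $\int(z+t)^{-1}\nu_\kappa(dt)$, for a measure $\nu_\kappa$ on $(0,\infty)$.

Since $D_t(\kappa)>0$, the number $-\kappa$ is not a root of (20). So $1/(\kappa+\chi)$ is bounded near each point $-t$, and $\nu_\kappa$ is absolutely continuous, with density $\pi^{-1}\operatorname{Im}\chi/|\kappa+\chi|^2$ evaluated at $-t+i0$.

By (20), $\operatorname{Im}\chi=\frac12\sqrt{(4w_t-s_t^2)_+}$ there. Where this is positive, $|\kappa+\chi|^2=D_t(\kappa)$. Consequently,
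$$\nu^\circ=\nu,\qquad \nu_\kappa(dt)=\frac{w_t}{D_t(\kappa)}\,\nu(dt).$$

*Step 4: $\chi=\xi$.* Since $\nu\neq0$, the nontangential limit $\chi(-t+i0)$ is nonreal for $t$ in a set of positive Lebesgue measure. On this set, (4), (8) and (20) give
$$1-\varphi(\chi)=1-\int\frac{\kappa+\bar\chi}{D_t(\kappa)}H(d\kappa)=\frac t{w_t^2}(w_t-s_t\bar\chi)=-\frac{t\bar\chi^2}{w_t^2}=-\frac t{\chi^2}.$$
The function $z/\chi(z)^2+\varphi(\chi(z))-1$ is holomorphic on the upper half-plane and has nontangential limit zero on a set of positive measure. By the Luzin–Privalov uniqueness theorem [19], it vanishes identically. Hence $\chi(z)$ solves (3) for $z>0$, that is, $u=1/\xi$. The limit does not depend on the subsequence, which proves the first claim.

Identities (16) and (17) follow from Step 3, (18) and (19). They involve only $H$, and every $H$ arises from a sequence of singular matrices $K$, for which $z_{\min}=0$. They therefore hold for every $H$. ∎

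### 5.4. Proof of Theorems 1 and 2

*The function $q$.* By monotone convergence, (16) extends to $z\in[0,\infty]$. Two applications of Tonelli's theorem give
$$\int(1-\psi)\,d\rho_\kappa=\int g(t)\,\frac{w_t}{D_t(\kappa)}\,\nu(dt)=\int\frac{\rho(dz)}{\kappa+\xi(z)}.$$
The two expressions in (5) thus agree, and $q=\bar\psi$ in the notation of (10). Since $\rho_0=\delta_0$, (15) gives
$$q(0)=\Big(1-\int\kappa^{-1}H(d\kappa)\Big)_+. \tag{21}$$

*Small singular values.* We claim that, in probability, for $a=1,2$,
$$\|\operatorname{Cov}(Ub_a)\|\to0,\qquad\|\langle U\rangle b_a-\hat\mu_a\|\to0,\qquad\|\hat Ud\|^2-\zeta_p\to0. \tag{22}$$
Note that $\|\hat Ud\|^2=d^\top\psi_p(A^\top A)d$, while $d^\top\psi(A^\top A)d-\zeta_p\to0$ by (10). On the range of $I_p-\Pi_\delta$, we have $R\preceq\delta^{-1/2}I_p$, Lemma 3 applies, and $\psi_p\to\psi$ uniformly. Only the range of $\Pi_\delta$ remains to be controlled.

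In case (A), $K\succeq c\,b_ab_a^\top$. Hence $b_a$ lies in the range of $K$, and $b_a^\top K^+b_a\le1/c$, with $K^+$ the pseudoinverse. Since $w_\delta/D_\delta(\kappa)\le\sqrt{w_\delta}/(2\kappa)$, Lemma 1 gives
$$\|\Pi_\delta b_a\|^2\le2\delta\,b_a^\top(A^\top A+\delta I_p)^{-1}b_a\le\sqrt{w_\delta}/c+o_{\mathrm P}(1).$$
The matrices $U$, $\langle U\rangle$ and $\hat U$ are contractions, and $0\le\psi\le1$. Letting $\delta\to0$ proves (22).

In case (B), Lemma 2(b) gives $\|R\|\le1/c$, which proves the first limit. Both $H_p$ and $H$ have an atom of mass at least $c$ at zero, so $\xi_p,\xi\ge c$. Thus $\langle U\rangle\Pi_\delta$ and $\hat U\Pi_\delta$ have norm at most $\sqrt\delta/c$, and $\psi_p,\psi\le\delta/c^2$ on $[0,\delta)$. Again (22) follows.

*Classification.* Given the training data, a test point of class $a$ has law $\mathcal P_a=\langle\mathcal N(Ub_a,I_p)\rangle$. Let $\eta,\eta'$ be independent posterior copies of $(U-\langle U\rangle)b_a$. They are centered, and $|\eta^\top\eta'|\le4C^2$. The chi-square divergence of $\mathcal P_a$ from $\mathcal N(\langle U\rangle b_a,I_p)$ is
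$$\langle e^{\eta^\top\eta'}\rangle-1\le\tfrac12e^{4C^2}\langle(\eta^\top\eta')^2\rangle\le\tfrac12e^{4C^2}C^2\,\|\operatorname{Cov}(Ub_a)\|. \tag{23}$$
By (22), the total variation distance between $\mathcal P_a$ and $\mathcal N(\hat\mu_a,I_p)$ tends to zero in probability.

For these two Gaussian laws, the smallest error is $\mathcal Q(\frac12\|\hat Ud\|)$, and the rule of Theorem 2 attains it. By (22) and bounded convergence, the Bayes error and the average error of this rule both equal $\mathcal Q(\frac12\sqrt{\zeta_p})+o(1)$.

The rule is unchanged when the training data and the test point are rotated together, so its error does not depend on $U$. Since $\mathcal R_p^\star$ lies between the Bayes error and the worst-case error of this rule, both theorems follow. ∎

### 5.5. Proof of the corollaries

If $H=\delta_0$, then $(s_t,w_t)=(1,t)$, $\rho=\delta_0$ and $\xi(0)=1$. Hence $q(\kappa)=\kappa/(1+\kappa)$.

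In general, let $V=1/\xi(z)$ with $z\sim\rho$. By (5) and (21), $\mathrm EV=1-q(0)\le1$. For $0<\kappa<\infty$, Jensen's inequality gives
$$1-q(\kappa)=\mathrm E\,\frac V{1+\kappa V}\le\frac1{1+\kappa},$$
with equality only if $V=1$ almost surely. In that case $\rho=\delta_{z_0}$ for some finite $z_0$, and (17) gives $w_t=z_0+t$. Then $s_t=w_tg(t)=1$, which forces $H=\delta_0$ by (4). Since $q$ is continuous, Corollary 1 follows from Theorem 1 and (2).

In Corollary 2, case (A) holds for each $\varepsilon$, and $H$ does not depend on $\varepsilon$. The span of $b_1,b_2$ is invariant under $K$. The restriction of $K$ to it converges, in a suitable basis, to a matrix of norm $O(\varepsilon)$. Hence $\lim_\varepsilon\lim_p\zeta_p=\Delta^2q(0)$, while $\lim_\varepsilon\lim_p\zeta_p^{\rm lin}=0$. We conclude with (21). ∎

### 5.6. Proof of Theorem 3

In the exact identities below, $c_S$ and $c_T$ stand for $n_S/p$ and $n_T/p$. Let $\bar x_a^S$ and $\bar x_a$ be the empirical class means in the two domains, which are sufficient statistics. Set
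$$b_a=\frac{rc_S\tau}{1+c_S\tau}\,\bar x_a^S,\qquad\omega=\frac1{1+c_Tv},\qquad c'=c_T\omega.$$
The $b_a$ are independent $\mathcal N(0,(\tau-v)I_p/p)$ vectors. Given the source data and $U$, independently over $a$,
$$\mu_a\sim\mathcal N(Ub_a,vI_p/p),\qquad\bar x_a\sim\mathcal N\big(Ub_a,I_p/(c'p)\big).$$

Conditionally on the source data, inference on $U$ is therefore the problem of Section 2, with $K=c'BB^\top$ and $A=c'\sum_a\bar x_ab_a^\top$. The proofs never use that $n_a=c'p$ is an integer. Along subsequences, case (A) of Assumption 1 holds almost surely, with $H=\delta_0$ if $\alpha=0$ and $H=\delta_\infty$ if $\alpha=\infty$. Thus (22) holds.

Given all the data and $U$, a test point of class $a$ is Gaussian, with mean $(1-\omega)\bar x_a+\omega Ub_a$ and covariance $(1+v\omega/p)I_p$. Replacing this covariance by $I_p$ costs $O(p^{-1/2})$ in total variation. The argument of (23) then shows that the conditional Bayes error is $\mathcal Q(\frac12\|m\|)+o_{\mathrm P}(1)$, where
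$$m=(1-\omega)\bar d+\omega\hat Ud,\qquad\bar d=\bar x_1-\bar x_2.$$

We compute the three terms of $\|m\|^2$, with all limits in probability. First, $\|\bar d\|^2\to2(\tau-v+1/c')$. Second, $\bar d$ is a function of the data, so (22) gives
$$\bar d^\top\hat Ud=\bar d^\top Ud+o_{\mathrm P}(1)\to2(\tau-v).$$
Third, $\|\hat Ud\|^2=d^\top q(K)d+o_{\mathrm P}(1)\to2(\tau-v)\bar q$, for the following reasons:

- If $\alpha=0$, then $\|B^\top B-(\tau-v)I_k\|\to0$.
- If $\alpha=\infty$, then $q\equiv1$.
- Otherwise, $B^\top q(K)B$ is orthogonally invariant in law and has norm $O_{\mathrm P}(1)$. Its quadratic form at $e_1-e_2$ is thus $\frac2{c'k}\operatorname{tr}Kq(K)+o_{\mathrm P}(1)$.

Since $(1-\omega)^2/c'=v-v\omega$, adding the three terms gives (7).

Finally, let $0<\alpha<\infty$. Then $\rho\ne\delta_\infty$ by (8), so $\bar q<1$. The limiting spectral law $H'$ of $c'B^\top B$ is nondegenerate and has mean $\kappa_0$. Corollary 1 and Jensen's inequality give
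$$1-\bar q\le\frac1{\alpha\kappa_0}\int\frac{\kappa\,H(d\kappa)}{1+\kappa}=\frac1{\kappa_0}\int\frac{\kappa\,H'(d\kappa)}{1+\kappa}<\frac1{1+\kappa_0}.\qquad∎$$

## 6. CONCLUDING REMARKS

Under Assumption 1, the design of [1], a matched filter with one real label per class, is asymptotically optimal however many classes there are. What changes with many classes is that the labels must depend on the data, and that sources with no correlation to the target acquire an exactly computable value.

The results concern isotropic Gaussian noise, with a geometry that is either known or drawn from the prior of Section 3.3. They come without convergence rates, and they do not cover targets with $o(p)$ samples when $K$ has nearly full rank. A natural next question is the case of several mutually unaligned sources, for which the posterior couples several rotations.
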